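# The Golden Ratio Is the Exact Limit of Memory-Based Acceleration of the Normalized Power Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Memory-based Accelerated-Power (MAP) algorithm of Lu and Wang subtracts ρ times an earlier unnormalized iterate from each power step. We determine exactly which constants ρ ∈ (0,1) make it globally convergent on symmetric matrices. If ρ ≤ φ = (√5−1)/2, it finds the dominant eigenspace of every such matrix from almost every pair of initial vectors. For every larger ρ and in every dimension, there is an open set of positive definite matrices on which it finds the eigenspace of the *smallest* eigenvalue, from almost every unit start with zero initial memory. As the relative gap δ tends to zero, the best local convergence ratio of a globally convergent constant parameter is 1 − (2+√5)δ + O(δ²), even if δ is known. The locally optimal parameter, whose ratio is 1 − Θ(√δ), is therefore not globally convergent for small gaps.**

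***Index Terms*—Eigen-value decomposition, momentum, global convergence, lower bound, spectral clustering**

## I. Introduction

A memory term is one of the cheapest ways to speed up the power method. Lu and Wang [1] proposed three iterations of this kind. The first, MAP, uses a dimensionless parameter ρ and no eigenvalue estimate. They ran it with ρ = 0.6, left its convergence open, and analyzed a linear variant, MAPS, whose scaling depends on the spectrum.

The linear iteration is now well understood as the power method with momentum β [2], also under noise [3]. A residual-based rule for updating β is studied in [4]. The convergence theory for constant momentum requires $\beta<\lambda_1^2/4$. In MAP the effective momentum is ρ times the product of two successive norms, and the triangle inequality keeps it eventually below $\lambda_1^2/4$ only for $\rho<3-2\sqrt2\approx0.17$. Almost sure convergence is known for a related gradient iteration without memory [5]. We know of no earlier global analysis of MAP.

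The closest negative results concern the heavy-ball method on non-quadratic strongly convex functions. It can cycle [6], and cycles exclude acceleration for every constant tuning [7], [8]. We borrow the strategy of ruling out fast parameters by exhibiting a cycle. Those constructions design a nonlinear objective, whereas here only a matrix can be chosen.

In this paper, we show that MAP is globally convergent exactly when
$$\rho\le\varphi:=\frac{\sqrt5-1}{2}=0.618\ldots$$
Here ρ ∈ (0,1) is constant, and global convergence means convergence to the dominant eigenspace for every symmetric matrix and almost every initial pair. Above the threshold, a cycle of period six can reverse the order in which the iteration ranks the eigenvalues. The value 0.6 used in [1] is thus globally convergent, with less than 0.02 to spare.

## II. The MAP Iteration

Let $A\ne0$ be a real symmetric $N\times N$ matrix with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_N|$ and orthonormal eigenvectors $v_i$. Put $\theta=|\lambda_2/\lambda_1|$ and $\delta=1-\theta$. For $\lambda\ge0$, let $E_\lambda=\ker(A^2-\lambda^2I)$. MAP is the iteration
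$$y_{t+1}=Ax_t-\rho y_{t-1},\qquad x_t=\frac{y_t}{r_t},\qquad r_t=\|y_t\|_2,\qquad t\ge1. \tag{1}$$

An initial pair $(y_0,y_1)$ is *admissible* if $y_t\neq0$ for all $t\ge1$. The map
$$F(u,w)=\bigl(w,\ Aw/\|w\|-\rho u\bigr),\qquad w\ne0,$$
is smooth and injective, with Jacobian determinant $\rho^N$. Hence Lebesgue-almost every pair is admissible.

A *standard start* has $y_0=0$ and $\|y_1\|=1$. This is our reading of the initialization in [1], which does not define the unnormalized initial vectors separately.

Suppose that $A\succeq0$ and $\theta<1$. Linearizing (1) at the fixed point $\lambda_1v_1/(1+\rho)$ gives the multipliers $\pm i\sqrt\rho$ along $v_1$. Along $v_j$, $j\ge2$, it gives the roots of $\zeta^2-(1+\rho)(\lambda_j/\lambda_1)\zeta+\rho$. The *local convergence ratio* is therefore
$$\chi(\rho,\theta)=\max\{|\zeta|:\ \zeta^2-(1+\rho)\theta\zeta+\rho=0\}. \tag{2}$$
It is nondecreasing in θ. As a function of ρ, it decreases until
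$$\rho^*=\left(\frac{\theta}{1+\sqrt{1-\theta^2}}\right)^2,$$
where it equals $\sqrt{\rho^*}=1-\sqrt{2\delta}+O(\delta)$. This is the optimal MAPS ratio of [1, Theorem 2]. Local analysis thus suggests that tuning ρ would give full acceleration.

## III. Main Results

### A. Convergence up to the Threshold

**Theorem 1:** Let $0<\rho\le\varphi$ and let $A\ne0$ be symmetric.

(a) For every admissible pair, there is $\lambda\in\{|\lambda_1|,\dots,|\lambda_N|\}$ such that
$$(1+\rho)r_t\to\lambda,\qquad \operatorname{dist}(x_t,E_\lambda)\to0.$$

(b) For almost every pair $(y_0,y_1)\in\mathbb R^{2N}$, we have $\lambda=|\lambda_1|$.

(c) If $\lambda=|\lambda_1|>|\lambda_2|$, then
$$\limsup_{t\to\infty}\ \operatorname{dist}(x_t,\operatorname{span}v_1)^{1/t}\le\chi(\rho,\theta).$$

*Remark 1.* The matrix may be indefinite or singular and may have repeated eigenvalues. Singular matrices occur after deflation.

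*Remark 2.* Parts (a) and (c) apply to every admissible standard start. Part (b) applies after an arbitrarily small Gaussian perturbation of the initial pair. We do not prove an almost-everywhere statement within the null set $y_0=0$.

*Remark 3.* The field $Ay/\|y\|$ is not a gradient in general. The proof first shows that $\langle y_t,A^+y_{t+1}\rangle$ is eventually positive unless the orbit tends to zero, where $A^+$ is the pseudoinverse. It then builds a Lyapunov function from the logarithm of this quantity.

### B. Reversal above the Threshold

For $\varphi<\rho<1$, define
$$\kappa=\rho^2+\rho-1>0,\qquad I_\rho=\left(\frac{\rho^4}{\rho^3+\kappa},\ \rho\right).$$

**Theorem 2:** Let $\varphi<\rho<1$ and $\lambda\in I_\rho$. There is $\varepsilon=\varepsilon(\rho,\lambda)\in(0,1)$ with the following property. Let $A$ be symmetric, of any dimension, with spectrum in $[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda]$. Then every standard start is admissible. If $y_1$ is not orthogonal to the eigenspace $E_{\lambda_N}$ of the smallest eigenvalue, then $\operatorname{dist}(x_t,E_{\lambda_N})\to0$ geometrically.

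The next result gives an explicit range of gaps on which MAP fails.

**Theorem 3:** Let $0<\theta<1$, let
$$\varphi+\frac{1-\theta}{\theta^2}\le\rho<1, \tag{3}$$
and let $\lambda\in I_\rho$. Suppose that $\lambda_1=\lambda/\theta$, $\lambda_2=\lambda$, and all remaining eigenvalues are λ or 0. There is $\eta=\eta(\rho,\theta,\lambda)>0$ such that every standard start with $\operatorname{dist}(y_1,E_\lambda)<\eta$ is admissible and satisfies $\operatorname{dist}(x_t,E_\lambda)\to0$. In particular, $\langle x_t,v_1\rangle\to0$. For $N=2$, the same limits hold on a nonempty open set of initial pairs.

*Remark 4.* Iteration (1) is unchanged when $A$ and all $y_t$ are multiplied by a common positive number. The interval $I_\rho$ thus specifies the scale of $A$ relative to the start. It tends to $(1/2,1)$ as $\rho\to1$.

### C. The Best Globally Convergent Ratio

Call $\rho\in(0,1)$ *safe for* θ ∈ (0,1) if, for every symmetric $A$ with $|\lambda_2/\lambda_1|=\theta$, almost every initial pair gives $\operatorname{dist}(x_t,\operatorname{span}v_1)\to0$.

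**Corollary 1:** A parameter $\rho\in(0,1)$ is safe for all θ if and only if $\rho\le\varphi$. Moreover, as $\delta=1-\theta\to0$,
$$\inf_{\rho\text{ safe for }\theta}\chi(\rho,\theta)=1-(2+\sqrt5)\,\delta+O(\delta^2),$$
and $\rho=\varphi$ attains this expansion.

*Proof:* By Theorem 1, every $\rho\le\varphi$ is safe. By Theorem 3, every ρ that is safe for θ is less than $\varphi+\delta/\theta^2$. This proves the first assertion.

At θ = 1, the roots in (2) are 1 and ρ. Expanding the simple root 1 gives, uniformly for $0\le\rho\le0.7$,
$$\chi(\rho,\theta)=1-\frac{1+\rho}{1-\rho}\,\delta+O(\delta^2).$$
Finally, $(1+\varphi)/(1-\varphi)=2+\sqrt5$. ∎

The power method has ratio $1-\delta$. For small gaps, the largest speedup that a safe parameter provides is therefore $2+\sqrt5\approx4.24$.

## IV. Application to Spectral Clustering

The failure occurs in the clustering procedure of [1, Section IV]. Let $N\ge4$ be even and let $o=\mathbf 1/\sqrt N$. Let $u$ have entries $\pm1/\sqrt N$ that indicate two communities of equal size. Consider the weighted graph, with self-loops, whose adjacency matrix is
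$$W=0.693\,I+0.307\,oo^T+0.007\,uu^T.$$
All weights are positive and all degrees are one, so $W$ is also the normalized adjacency matrix. The deflated matrix $A=W-oo^T$ has eigenvalue 0.7 on $u$, eigenvalue 0 on $o$, and eigenvalue 0.693 on their orthogonal complement.

Here θ = 0.99 and $\rho^*\approx0.753$. Take the nearly optimal value ρ = 3/4. Then (3) holds, and $0.693\in I_{3/4}\approx(0.431,0.75)$.

A standard start with independent uniform entries $\pm1/\sqrt N$ has expected squared distance $2/N$ from $E_{0.693}$. By Theorem 3 and Markov's inequality, with probability $1-O(1/N)$ the iterates become asymptotically orthogonal to the community vector $u$.

## V. Numerical Example

The following values are evaluated from (2) at θ = 0.99.

| ρ | χ(ρ, 0.99) | Status |
|---|---|---|
| 0 (power method) | 0.990 | globally convergent |
| 0.6 (used in [1]) | 0.957 | safe, by Theorem 1 |
| φ | 0.954 | safe, by Theorem 1 |
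| φ + δ/θ² ≈ 0.628 | 0.952 | unsafe, by Theorem 3 |
| 0.75 | 0.886 | unsafe, by Theorem 3 |
| ρ* ≈ 0.753 | 0.868 | unsafe, by Theorem 3 |

The cycle behind the failure at ρ = 3/4 can be checked by hand. Along a unit eigenvector with eigenvalue λ > 0, the coordinate of $y_t$ repeats the values
$$\frac{\lambda}{91}\,(20,\ 148,\ 76,\ -20,\ -148,\ -76).$$

## VI. Conclusions and Discussion

We determined the exact range of constants ρ ∈ (0,1) for which MAP is globally convergent on symmetric matrices, and the best small-gap speedup of any safe parameter. Unlike MAPS, MAP cannot combine such a guarantee with square-root acceleration.

The lower bound does not cover time-varying parameters, restarts, or initializations adapted to the scale of $A$. It would be interesting to know which of these recovers full acceleration.

## Appendix

### A. Proof of Theorem 1

*1) Change of variables.* Let $S$ be a symmetric orthogonal matrix that commutes with $A$ and satisfies $SA=|A|$. Then $S^ty_t$ obeys (1) with $|A|$ in place of $A$. We may therefore assume $A\succeq0$.

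Let $P$ be the orthogonal projector onto the range of $A$, and let $\lambda_+$ be the smallest positive eigenvalue. Set $z_t=A^+y_t$ and $k_t=(I-P)y_t$. Then
$$y_t=Az_t+k_t,\qquad z_{t+1}=Px_t-\rho z_{t-1},\qquad k_{t+1}=-\rho k_{t-1}.$$
Define
$$e_t=\|z_t\|,\qquad p_t=\langle x_t,z_{t+1}\rangle,\qquad q_t=\langle x_t,z_{t-1}\rangle,$$
$$g_t=\langle z_t,Az_{t+1}\rangle,\qquad \sigma_t=\|Px_t\|^2=1-\|k_t\|^2/r_t^2.$$
The recurrence and the symmetry of $A$ give
$$e_{t+1}^2=\sigma_t-2\rho q_t+\rho^2e_{t-1}^2,\qquad |q_t|\le e_{t-1}, \tag{4}$$
$$p_t=\sigma_t-\rho q_t,\qquad r_tp_t=g_t=r_{t+1}q_{t+1}. \tag{5}$$
In particular $e_{t+1}\le1+\rho e_{t-1}$, so all these sequences, and $r_t$, are bounded. Also $r_t\ge\max(\lambda_+e_t,\|k_t\|)$ and $\|k_t\|^2=O(\rho^t)$.

*2) Reversals die out.* This step determines the threshold.

**Lemma 1:** If $0<\rho\le\varphi$, then $\liminf q_t\ge0$.

*Proof:* Suppose not. By a diagonal argument, there are times $t_n\to\infty$ such that
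$$e_{t_n+j}\to\bar e_j,\qquad q_{t_n+j}\to\bar q_j\qquad\text{for all }j\in\mathbb Z,$$
with $\bar q_0<0$. The limit sequences are bounded and satisfy
$$\bar e_{j+1}^2\le1-2\rho\bar q_j+\rho^2\bar e_{j-1}^2,\qquad |\bar q_j|\le\bar e_{j-1}. \tag{6}$$
Hence $\bar e_{j+1}\le1+\rho\bar e_{j-1}$, and $\bar e_j\le1/(1-\rho)$ for all $j$.

Call $j$ a *reversal* if $\bar q_j<0$. In that case $\bar e_{j-1}>0$, so $\sigma_{t_n+j-1}\to1$. By (5), $p_{t_n+j-1}<0$ for large $n$, and therefore $\rho\bar q_{j-1}\ge1$. Applying (6) at $j-1$ shows that every reversal satisfies
$$\bar e_{j-2}\ge1/\rho,\qquad \bar e_j^2\le\rho^2\bar e_{j-2}^2-1. \tag{7}$$

Put $K=1/\varphi$. Then $K^2-1=K$, $K=1+\varphi^2K$, and $\rho/(1-\rho)\le K$. From (6) and (7) we obtain two rules.

(i) If $j$ is a reversal, then $\bar e_j^2\le K$ and $\bar e_{j-2}^2\ge K^2>K$.

(ii) If $j$ is not a reversal, then $\bar e_{j+1}^2-K\le\varphi^2(\bar e_{j-1}^2-K)$.

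Fix a reversal $j$. At least one of $j-3,j-5,\dots$ is a reversal, since otherwise (ii) and boundedness would give $\bar e_{j-2}^2\le K$. Let $i$ be the largest such index.

None of $i+1,i+3,\dots,j-2$ is a reversal. Indeed, if $l$ were one, then $\bar e_l^2\le K$. Rule (ii) at $l+1,l+3,\dots,j-3$ (an empty list if $l=j-2$) would again give $\bar e_{j-2}^2\le K$.

Starting from $\bar e_i^2\le K$ and applying (ii) at $i+1,i+3,\dots,j-2$, we get $\bar e_{j-1}^2\le K$. Consequently,
$$\bar e_{j+1}\le1+\varphi\sqrt K<2\qquad\text{for every reversal }j.$$
In particular $\bar e_{i+1}<2$. If $i\le j-5$, then (ii) at $i+2,i+4,\dots,j-3$ yields
$$\bar e_{j-2}^2\le K+\varphi^2(4-K)=1+4\varphi^2<2.53<K^2,$$
contrary to (i). We have shown that *if $j$ is a reversal, then $j-3$ is a reversal and $j-2$ is not.*

Applying this also to $j-3$, we see that $j-6$ is a reversal and $j-5$ is not. By (7) and (6),
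$$\sqrt{1+\bar e_j^2}\le\rho\bar e_{j-2}\le\rho+\rho^2\bar e_{j-4}\le\rho+\rho^2\sqrt{1+\bar e_{j-6}^2}.$$
The supremum $M$ of $\sqrt{1+\bar e_j^2}$ over all reversals thus satisfies
$$1\le M\le\frac{\rho}{1-\rho^2}.$$
This is impossible for $\rho<\varphi$.

Now let $\rho=\varphi$. Then $M=1$, so $\bar e_j=0$ at every reversal. The indices $0,-3,-6,-9$ are reversals. Let $s=t_n-6$ or $s=t_n-9$, with $n$ large. Then $e_s\to0$ and $r_s\to0$. Below, $\eta_1,\eta_2,C$ are positive constants independent of $n$.

Since $p_s\ge-\rho q_s$ is bounded below by a positive constant, (5) gives $q_{s+1}\ge\eta_1r_s$. Also $e_s^2\le e_sr_s/\lambda_+=o(r_s)$. By (4), $e_{s+2}\le1-\eta_2r_s$. Using $\rho+\rho^2=1$, we obtain
$$\rho e_{s+4}\le1-\rho^2\eta_2r_s.$$
The time $s+6$ corresponds to a reversal. Hence $p_{s+5}<0$, and $r_{s+5}$ is bounded away from zero. It follows that
$$1-\frac{\|k_{s+5}\|^2}{r_{s+5}^2}=\sigma_{s+5}<\rho q_{s+5}\le1-\rho^2\eta_2r_s,$$
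so $r_s\le C\|k_{s+5}\|^2$. Because $\|k_{s+5}\|\le\|k_{s\pm3}\|\le r_{s\pm3}$, the two choices of $s$ give
$$r_{t_n-6}\le Cr_{t_n-9}^2,\qquad r_{t_n-9}\le Cr_{t_n-6}^2.$$
Two positive sequences tending to zero cannot satisfy both inequalities. ∎

*3) A Lyapunov function.* If $z_t\to0$, then $r_t\to0$ and $Px_t\to0$, so (a) holds with λ = 0. Assume from now on that $z_t\not\to0$.

By Lemma 1 and (4), $\limsup e_t^2\le1/(1-\rho^2)\le K$. Thus, for large $t$,
$$\rho e_t\le0.79,\qquad(1+\rho)e_t\le2.06.$$
Choose $\eta\in(0,1/5)$ such that $e_t\ge\eta$ infinitely often. For large $t$, the inequality $e_t\ge\eta$ implies $\sigma_t\ge0.99$, and hence $e_{t+1}\ge p_t\ge1/5$. By induction, $e_t\ge1/5$ and $p_t\ge1/5$ for all large $t$. From some time on, therefore, $r_t$ is bounded away from zero, $1-\sigma_t=O(\rho^t)$, and $g_t,q_t>0$.

Put $\Delta_t=z_{t+1}-z_{t-1}$ and
$$D_t=\frac{p_t-q_t}{\sigma_t}=1-\frac{(1+\rho)q_t}{\sigma_t}.$$
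For large $t$ we have $D_t\in[-1.1,1)$. From (5) and $Px_t=z_{t+1}+\rho z_{t-1}$,
$$\frac{g_t}{g_{t-1}}=\frac{p_t}{q_t}=\frac{1+\rho D_t}{1-D_t}, \tag{8}$$
$$\sigma_tD_t=\langle Px_t,\Delta_t\rangle=\frac{1+\rho}2(e_{t+1}^2-e_{t-1}^2)+\frac{1-\rho}2\|\Delta_t\|^2. \tag{9}$$

We claim that, for $-1.1\le D<1$,
$$\frac1{1+\rho}\log\frac{1+\rho D}{1-D}=\int_0^D\frac{du}{(1+\rho u)(1-u)}\ \ge\ D-\frac{D^2}8. \tag{10}$$
For $D\ge0$, the integrand is at least one. For $D=-s<0$, since $\rho<5/8$, it suffices to show that
$$\frac1{s^2}\int_0^s(\psi(u)-1)\,du\le\frac18,\qquad \psi(u)=\frac1{(1-5u/8)(1+u)}.$$
The left side equals $\int_0^1(\psi(s\tau)-1)s^{-1}\,d\tau$. It is nondecreasing in $s$, because ψ is convex and $\psi(0)=1$. At $s=1.1$ its value is
$$\frac{(8/13)\log6.72-1.1}{1.21}<\frac{16/13-1.1}{1.21}<\frac18.$$
This proves (10).

Now define
$$V_t=\frac{\log g_t}{1+\rho}-\frac{1+\rho}2\,(e_t^2+e_{t+1}^2).$$
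We have $D_t=\sigma_tD_t+O(\rho^t)$ and $D_t^2\le\|\Delta_t\|^2+O(\rho^t)$. Hence (8)–(10) give
$$V_t-V_{t-1}\ge\Bigl(\frac{1-\rho}2-\frac18\Bigr)\|\Delta_t\|^2-O(\rho^t)\ge\frac{\|\Delta_t\|^2}{16}-O(\rho^t).$$
Since $V_t$ is bounded above, $\Delta_t\to0$, and so $y_{t+1}-y_{t-1}\to0$.

With $m_t=(1+\rho)r_t$, iteration (1) now gives
$$Ax_t=m_{t+1}x_{t+1}+o(1),\qquad Ax_{t+1}=m_tx_t+o(1).$$
Symmetry of $A$ implies $m_{t+1}-m_t\to0$. Subtracting the two equations gives $(A+m_tI)(x_t-x_{t+1})\to0$. Since $A\succeq0$ and $m_t$ is bounded away from zero, $x_{t+1}-x_t\to0$, and then $(A-m_tI)x_t\to0$.

Thus $m_t$ approaches the finite spectrum of $A$ while its increments tend to zero. It converges to a single eigenvalue λ > 0, and $\operatorname{dist}(x_t,E_\lambda)\to0$. This proves (a).

*4) Non-dominant limits have measure zero.* Suppose first that $0<\lambda<\lambda_1$. The projection $w_t$ of $y_t$ onto $E_\lambda$ satisfies $w_{t+1}=(\lambda/r_t)w_t-\rho w_{t-1}$, so
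$$w_t\wedge w_{t+1}=\rho\,w_{t-1}\wedge w_t.$$
The angle between $w_t$ and $w_{t+1}$ tends to zero, and by this identity it is $O(\rho^t)$. Hence $y_t$ converges to a point $y^*\in E_\lambda$ of norm $\lambda/(1+\rho)$.

At the fixed point $(y^*,y^*)$, the eigenvalues of $DF$ include the roots of $\zeta^2-(1+\rho)(\lambda_1/\lambda)\zeta+\rho$. This polynomial is negative at 1, so one root exceeds 1.

We now use the argument of [9]. By the center-stable manifold theorem [10, Theorem III.7], a fixed point of a smooth local diffeomorphism with a multiplier of modulus greater than one has a neighborhood $B$ with the following property: all points whose forward orbits stay in $B$ lie on a $C^1$ disk of positive codimension. Countably many such neighborhoods cover our unstable fixed points. An orbit converging to one of these points eventually lies on one of the corresponding disks. Preimages of null sets under $F$ are null, so these initial pairs form a null set.

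Suppose next that λ = 0. Then $\sigma_t\to0$, so
$$\|Py_t\|^2=\frac{\sigma_t}{1-\sigma_t}\|k_t\|^2=o(\rho^t).$$
Restrict the initial pairs to a bounded set, on which $\|k_t\|\le C\rho^{t/2}$ uniformly, and fix $\varepsilon>0$. For all large $t$, both $y_t$ and $y_{t+1}$ have range component of norm at most $\varepsilon\rho^{t/2}$ and kernel component of norm at most $C\rho^{t/2}$.

The pairs satisfying these bounds occupy volume $C'\varepsilon^{2\operatorname{rank}A}\rho^{Nt}$. Their preimage under $F^t$ has volume at most $C'\varepsilon^{2\operatorname{rank}A}$. Fatou's lemma, followed by $\varepsilon\to0$, shows that the initial pairs with λ = 0 form a null set. This proves (b).

*5) Rate.* For $i\ge2$, the coordinate of $y_t$ along $v_i$ satisfies a linear recurrence with companion matrices
$$\begin{pmatrix}\lambda_i/r_t&-\rho\\1&0\end{pmatrix}.$$
These converge to a matrix with spectral radius $\chi(\rho,\lambda_i/\lambda_1)\le\chi(\rho,\theta)$. For each $\varepsilon>0$, there is a vector norm in which they eventually have operator norm at most $\chi(\rho,\theta)+\varepsilon$. Since $r_t$ is bounded away from zero, (c) follows. ∎

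### B. The Cycle of Period Six

Let $\varphi<\rho<1$. Put $n=1+\rho^3$ and
$$a=\frac{1+\rho+\rho^2}{n},\qquad b=\frac{1+\rho-\rho^2}{n},\qquad c=\frac{\kappa}{n}.$$
Then $0<c<b<1<a<2$ and $b>1/2$. Moreover,
$$a=1+\rho b,\qquad b=1-\rho c,\qquad c=\rho a-1. \tag{11}$$

**Lemma 2:** Let $\lambda\in I_\rho$, and define
$$\xi_0=0,\qquad\xi_1=1/\lambda,\qquad\xi_{t+1}=\operatorname{sgn}\xi_t-\rho\xi_{t-1}.$$
Then $\inf_{t\ge1}|\xi_t|>0$, and $\xi_t$ converges to the cycle $(c,a,b,-c,-a,-b)$.

*Proof:* Write $(\xi_{3j-1},\xi_{3j})=(-1)^j(-b_j,c_j)$. Then $b_1=1$ and $c_1=\rho/\lambda-1$. By the definition of $I_\rho$, this pair lies in the box
$$1-\kappa/\rho^2<b_j\le1,\qquad0<c_j<\kappa/\rho^3.$$
Note that $1-\kappa/\rho^2=(1-\rho)/\rho^2>0$. For a pair in the box, the next three terms are $(-1)^j$ times
$$1+\rho b_j>0,\qquad 1-\rho c_j>0,\qquad1-\rho-\rho^2b_j.$$
Hence
$$b_{j+1}=1-\rho c_j,\qquad c_{j+1}=\kappa-\rho^2(1-b_j).$$
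This map preserves the box and is a contraction in the maximum norm. By (11), its fixed point is $(b,c)$. ∎

### C. Proof of Theorem 2

Divide $A$ and all $y_t$ by λ. The eigenvalues $\mu_i$ now lie in $J=[1-\varepsilon,1+\varepsilon]$, and $r_1=\xi_1$. As long as the iteration is defined, $y_t=f_t(A)x_1$, where
$$f_0=0,\qquad f_1=\xi_1,\qquad f_{t+1}(\mu)=\frac{\mu}{r_t}f_t(\mu)-\rho f_{t-1}(\mu).$$
The numbers $r_t$ are those of the given orbit and are held fixed when we differentiate in μ. The recurrence gives
$$f_{t+1}'f_t-f_{t+1}f_t'=f_t^2/r_t+\rho\,(f_t'f_{t-1}-f_tf_{t-1}').$$
For $h_t=f_{t+1}/f_t$, this yields the classical Christoffel–Darboux identity in the form
$$h_t'=\sum_{j=0}^{t-1}\frac{\rho^j}{r_{t-j}}\Bigl(\frac{f_{t-j}}{f_t}\Bigr)^2. \tag{12}$$

*1) The norms follow the scalar orbit for all time.* We claim that there is $C_1=C_1(\rho,\lambda)$ such that, for small ε, all $t\ge1$ and all $\mu\in J$,
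$$\bigl|r_t-|\xi_t|\bigr|\le C_1\varepsilon,\qquad\Bigl|h_t(\mu)-\frac{\xi_{t+1}}{\xi_t}\Bigr|\le C_1\varepsilon. \tag{13}$$
This holds at $t=1$ if $C_1\ge1$, because $h_1=\lambda\mu$.

Assume (13) at all indices $s<t$, with $C_1\varepsilon$ below a sufficiently small constant depending only on ρ and λ. The implied constants in the rest of this step then depend only on ρ and λ, and not on $C_1$, $t$ or $N$.

For $s<t$, both $r_s$ and $|h_s|$ are bounded above and away from zero. Moreover, $h_s$ has the sign of $\xi_{s+1}/\xi_s$, and $|h_s|\ge\rho^{1/4}|\xi_{s+1}/\xi_s|$. The $j$th term of (12) at index $s$ is therefore $O(\rho^{j/2})$. Thus $h_s$ varies by $O(\varepsilon)$ on $J$.

The quotient $r_{s+1}^2/r_s^2$ is a weighted average of the numbers $h_s(\mu_i)^2$. In particular, $r_t$ is bounded above and away from zero. Setting $R_s=r_s\operatorname{sgn}\xi_s$ and $R_0=0$, we obtain
$$R_{s+1}=R_sh_s(\mu)+O(\varepsilon)\qquad(s<t,\ \mu\in J). \tag{14}$$
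For $2\le s\le t$, the recurrence $h_s=\mu/r_s-\rho/h_{s-1}$ and (14) give
$$R_sh_s(\mu)=\operatorname{sgn}\xi_s-\rho R_{s-1}+O(\varepsilon). \tag{15}$$
Equation (15) also holds at $s=1$. Combining (14) and (15),
$$R_{s+1}-\xi_{s+1}=-\rho(R_{s-1}-\xi_{s-1})+O(\varepsilon)\qquad(s<t).$$
The initial errors vanish and ρ < 1, so $R_s-\xi_s=O(\varepsilon)$ for all $s\le t$. Then (15) at $s=t$ gives $h_t=\xi_{t+1}/\xi_t+O(\varepsilon)$.

Choose $C_1$ larger than these implied constants, and then choose ε small. This closes the induction and also proves admissibility.

*2) Larger eigenvalues grow more slowly.* By (13) and the bound $O(\rho^{j/2})$, we may pass to the limit term by term in (12). As $\varepsilon\to0$,
$$\frac{h_t'(\mu)}{h_t(\mu)}\ \longrightarrow\ G_t:=\frac1{\xi_t\xi_{t+1}}\sum_{j=0}^{t-1}\rho^j|\xi_{t-j}|,$$
uniformly in $t$, in $\mu\in J$, and in the matrix and the start. By Lemma 2, $G_t+G_{t+1}+G_{t+2}\to\Gamma$ as $t\to\infty$, where
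$$(1-\rho^3)\Gamma=\frac{c+\rho b+\rho^2a}{ca}+\frac{a+\rho c+\rho^2b}{ab}-\frac{b+\rho a+\rho^2c}{bc}.$$
Multiplying by $abc$ and using (11), we get
$$\begin{aligned}(1-\rho^3)\,abc\,\Gamma&=(b+\rho c)(c+\rho b)-\rho a^2-a(1-\rho^2)(b-c)\\&=-1-(a-1)c-a(1-\rho^2)(b-c)<0.\end{aligned}$$

For ε small and all large $t$, the derivative of $\log|f_{t+3}/f_t|$ on $J$ is therefore at most $\Gamma/2<0$. Integrating from $\mu_N$ to $\mu_i$ and multiplying over blocks of three steps gives
$$\left|\frac{f_t(\mu_i)}{f_t(\mu_N)}\right|\le C\exp\bigl(\Gamma(\mu_i-\mu_N)\,t/6\bigr).$$
Every component with $\mu_i>\mu_N$ thus decays geometrically relative to the nonzero component in the smallest eigenspace. ∎

### D. Proof of Theorem 3

From a standard start, the orbit stays in the span of the at most three spectral components of $y_1$. After dividing by λ, it therefore suffices to treat
$$A=\operatorname{diag}(m,1,0),\qquad m=1/\theta,\qquad\|y_1\|=1/\lambda.$$
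On the second axis, (1) is the scalar recurrence of Lemma 2. We show that its cycle is asymptotically stable in the full space of pairs.

Along the cycle, the linearization separates by coordinates. The second and third coordinates obey $u_{t+1}=-\rho u_{t-1}$, which is stable. The first obeys
$$u_{t+1}=\frac m{r_t}u_t-\rho u_{t-1},$$
where $r_t$ repeats $c,a,b$. Its three-step transition matrix has determinant $\rho^3$ and trace
$$T(m)=\frac{m^3}{abc}-\rho m\Bigl(\frac1a+\frac1b+\frac1c\Bigr).$$
At $m=1$, the cycle itself solves this recurrence and changes sign after three steps. Hence $T(1)=-(1+\rho^3)=-n$, and so $T(m)=m(m^2-1)/(abc)-nm$. It follows that
$$n+T(m)=(m-1)\Bigl(\frac{m(m+1)}{abc}-n\Bigr),$$
$$n-T(m)=(m+1)\Bigl(n-\frac{m(m-1)}{abc}\Bigr).$$

Both multipliers lie inside the unit circle if these two numbers are positive. The first is positive because $n\,abc=ab\kappa<2$. For the second, $ab>1/2$ and $\kappa=(\rho-\varphi)(\rho+1/\varphi)>2(\rho-\varphi)$. Together with (3), this gives
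$$n\,abc>\rho-\varphi\ge\frac{1-\theta}{\theta^2}=m(m-1).$$

The cycle is therefore asymptotically stable, and its basin is open. By Lemma 2, the basin contains the pair $y_0=0$, $y_1=(0,1/\lambda,0)^T$. It thus contains all nearby standard starts, with a radius independent of $N$. Deleting the third coordinate gives the assertion for $N=2$. ∎
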